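# Isomorph-Free Enumeration of Non-Sparse Monotone Classes with Polynomial Delay and Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exhaustive search for graphs, or for configurations of typed objects, should meet each structure once up to isomorphism. For trees a cheap canonicity test achieves this. Once objects may be linked freely, the general methods pay either for an isomorphism test at each step or for a table of all structures found. We remove both costs for a large family of problems. Consider a class of graphs, or of structures with a fixed set of unary and binary relations, that is closed under deleting links and recognizable in polynomial time. Assume it is *non-sparse*: for all large $n$ it has a member with $n$ objects and at least $n2^{(\log n)^{3/4}}=n^{1+o(1)}$ links. We give a deterministic algorithm that lists its members with at most $n$ objects, one per isomorphism class, with polynomial delay and in polynomial space. This covers every class of graphs defined by finitely many forbidden subgraphs that each contain a cycle.

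## 1 Introduction

A configurator builds a product by creating typed objects and linking them, subject to constraints. Objects of the same type are interchangeable, so a naive search builds the same product many times. Graph generators face the same waste. One would like a search that meets each structure exactly once, spends polynomial time on it, and keeps no record of past results.

Grandcolas, Henocque and Prcovic [12] obtain such a search for the *structural sub-problem*, which retains only composition relations and maximal cardinalities. Its solutions are trees, and canonical trees can be grown one node at a time. They set the elimination of all isomorphs as the next goal. Other relations turn the trees into arbitrary graphs, and the polynomial tests later proposed in [14] remove only some of the isomorphs.

Orderly generation [17] and canonical augmentation [16] remove all isomorphs, but they test canonicity at every step. This takes polynomial time for bounded degree [5], and polynomial delay is known for other classes with an easy isomorphism problem [20]. In general, Babai's canonical form [3] gives quasi-polynomial delay. Schmalz's ladders [18] replace these tests by table look-ups, but the tables are as large as the output.

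Goldberg [10] achieved polynomial delay and polynomial space for the class of *all* graphs (see also [11]). She lets the many graphs that are easy to label pay for the few that are not. Such arguments rest on knowledge of a random model, as do the labelling results for random graphs [4] and randomly perturbed graphs [1]. For a constrained class this knowledge is usually missing. Even the typical graph without 4-cycles is poorly understood.

We show that closure under deletion can replace that knowledge. We obtain polynomial delay and polynomial space for every polynomially recognizable class of binary structures that is closed under deleting links and is non-sparse in the sense of the abstract. The result is asymptotic. It does not cover sparser classes or relations of higher arity, and it gives no isomorphism test for individual graphs.

The algorithm uses canonical augmentation, reverse search [2] and the homomorphism principle [13], and it amortizes as Goldberg does. What is new is the choice of parent and the analysis. Most structures have a *window* of links that can be removed without changing the way the window is located, and these are generated cheaply from the remainder. Structures with many links and no window are rare in *every* class closed under deletion, because links deleted from them can be found again. They are treated by a slower test that still runs in polynomial space.

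Section 2 gives the setting and the theorem. Section 3 defines the invariants that we use. Section 4 defines canonical removal, and Section 5 gives the algorithm. Section 6 counts the expensive configurations and completes the proof. Section 7 concludes.

## 2 Configuration problems, and monotone sub-problems

Fix a finite set of types and a finite set $\Sigma$ of $s$ link values. The set $\Sigma$ contains $0$ and carries an involution $\sigma\mapsto\bar\sigma$ fixing $0$.

**Definition 1 (configuration).** A *configuration* on the objects $V=\{1,\dots,n\}$ consists of a type for each object and a matrix $G$ over $\Sigma$ with $G(u,u)=0$ and $G(v,u)=\overline{G(u,v)}$. An *edge*, or link, is a pair $\{u,v\}$ with $G(u,v)\ne0$. *Deleting* it resets its value to $0$. Isomorphisms preserve types and values.

Graphs have one type and $\Sigma=\{0,1\}$. To encode several directed relations, let the value record which of them hold in each direction.

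**Definition 2 (monotone, non-sparse).** A class $\mathcal F$ is *monotone* if it is closed under isomorphism and edge deletion. We write $\mathcal F_n$ for its members on $n$ objects, and $u(\cdot)$ for the number of isomorphism classes. The class is *non-sparse* if, for all large $n$, some member of $\mathcal F_n$ has at least $n2^{(\log n)^{3/4}}$ edges.

Maximal cardinalities, forbidden patterns of links and acyclicity are all monotone constraints.

**Theorem 1.** *Let $\mathcal F$ be monotone, non-sparse and recognizable in polynomial time. There are deterministic algorithms, using space polynomial in $n$, that list exactly one member of each isomorphism class*

*(a) of $\mathcal F_n$, in total time $n^{O(1)}(1+u(\mathcal F_n))$;*

*(b) of $\mathcal F_1\cup\dots\cup\mathcal F_n$, with delay $n^{O(1)}$.*

Logarithms are binary. Throughout we put
$$t=\big\lceil 2^{(\log n)^{2/3}}\big\rceil,\qquad k=t^9 .$$
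Both are $n^{o(1)}$ and eventually exceed every power of $\log n$. Estimates are stated for $n$ larger than a constant that depends only on the types and on $\Sigma$.

We use two known tools. The first is that for a permutation group given by generators one can, in polynomial time, compute orbits, pointwise stabilizers and the lexicographically least image of a list of points, and reduce a generating set to polynomial size [19]. The second is the following.

**Proposition 1 (Babai and Luks [5]).** *A canonical form for graphs with $n$ vertices, coloured vertices and arcs, and degree at most $d$ can be computed in time $n^{O(d^2)}$ and space $n^{O(1)}$, the last exponent being independent of $d$.*

The time bound is a weak form of the one in [5]. We explain the space bound. Their string placement procedure takes a string on $N$ positions and a coset of a group whose composition factors embed in $\mathrm{Sym}(d)$. It returns a canonical subcoset in time $N^{O(d^2)}$. It is a recursion of polynomial depth that branches over the cosets of a subgroup. These cosets can be generated one at a time, keeping only generators for the best result so far, so polynomial space suffices.

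For a connected rooted graph, maintain a canonical coset of labellings of the ball of radius $i$. Give each vertex of the ball $d$ ports, permuted by a fresh copy of $\mathrm{Sym}(d)$, and attach its outgoing edges to distinct ports. Then place the string, on pairs of vertices and ports, that records the colours and whether two ports lead to equal or adjacent new vertices. Ordering the new vertices by their least port gives the coset for radius $i+1$. The strings have polynomial length, and the condition on composition factors survives subgroups, quotients and extensions [15]. Finally, try every root and sort the components.

## 3 Isomorphisms

All the constructions of this section commute with isomorphisms.

### 3.1 Layers

**Definition 3 (layers, stages).** Let $V_0=V$. While the subgraph induced on $V_j$ has an edge, let the *layer* $M_j$ be its set of vertices of maximum degree, and put $V_{j+1}=V_j\setminus M_j$. Let $V_\ell$ be the last set obtained. The *stages* are $0,\dots,\ell$. We put $N_j=V\setminus V_j$, and write $R_j$ for $G$ with all edges inside $V_j$ deleted.

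**Proposition 2.** *Deleting edges inside $V_j$ changes neither $M_0,\dots,M_{j-1}$ nor $R_j$. In particular $\mathrm{Aut}(R_j)$ preserves these layers. It contains $\mathrm{Aut}(G)$.*

*Proof.* Use induction on $i<j$. Within $V_i$, the vertices of $M_i$ keep their positive degree. The others had a smaller degree, which does not increase. The last claim holds because $R_j$ is defined invariantly. ∎

### 3.2 Cores and windows

The *row* of $v$ is $(G(v,w))_{w\in V}$.

**Definition 4 (core).** Fix a stage $j$, a set $W\subseteq V$ and $v\in W$.

- If $v\in N_j$, its *rivals* are the zero row and the rows of the other vertices of its layer. Its *available columns* are those in $W$.
- If $v\in V_j$, its rivals are the zero row and the rows of all other vertices. Its available columns are those in $W\cap N_j$.

The set $W$ is *$h$-separated* if the row of each $v\in W$ differs from each of its rivals in at least $h$ available columns. A union of such sets is $h$-separated, so there is a largest one, the *core* $C_j^h$. We write $C_j=C_j^k$ and $I_j=C_j\cap V_j$.

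**Proposition 3.** *The core $C_j^h$ depends only on $R_j$, and $C_j^{h+1}\subseteq C_j^h\subseteq C_{j+1}^h$. It is obtained from any superset by removing violating vertices one at a time.*

*Proof.* Only entries on pairs that meet $N_j$ are compared. Passing from $j$ to $j+1$ gives each vertex no new rival and takes away no column. A member of the core never violates the condition in a superset. ∎

**Definition 5 (active, idle).** A vertex of $V_j\setminus I_j$ is *heavy* at stage $j$ if it has at least $k$ neighbours in $I_j$. Stage $j$ is *active* if there is a heavy vertex or an edge inside $I_j$. A configuration with no active stage is *idle*.

**Definition 6 (window, base).** Let the *mark* $w$ be a vertex of $V_j\setminus I_j$, or $\bot$. The *window* of $(G,j,w)$ consists of the edges inside $I_j$ and the edges joining $I_j$ to a heavy vertex or to $w$. The *base* is $G$ with the window deleted.

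All these are computable in polynomial time. By Proposition 2 the base has the same $R_j$ and $I_j$ as $G$. Its stage $j$ is not active.

**Definition 7 (ambiguity).** Let $Z_j$ be the set of vertices of $C_j$ moved by $\mathrm{Aut}(R_j)$. Let $U_j$ be the set of heavy vertices whose row on $I_j$ equals that of another heavy vertex. The *ambiguity* $z(G)$ is the maximum of $|Z_j|$ and $|U_j|$ over all stages.

Ambiguity is used only in the analysis.

### 3.3 Thin blocks and signatures

For idle configurations we need another invariant. We extract subgraphs of small degree, in the spirit of Zemlyachenko's valence reduction [21]. Ours need not cover the whole configuration.

A *block* is a pair $(X,Y)$ of subsets of $V$. We view it as a bipartite graph whose nodes are disjoint copies of $X$ and $Y$, with an arc of value $G(x,y)$ whenever that value is nonzero. It has $e(X,Y)$ arcs. The *ball* of radius $i$ around a node is the set of nodes of $Y$ reached from it by walks of length exactly $i$, ignoring directions. For $P\subseteq Y$, let $X_P$ be its set of neighbours in $X$, and let $e(P)=e(X,P)$.

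**Definition 8 (parcel).** A *parcel* of $(X,Y)$ is a union $P$ of $t^3$ balls, not necessarily distinct, of a common radius at most $2n$, such that
$$0<t|X_P|\le e(P)\le e(X,Y)/t .$$

A parcel is counted once for each description by a radius and a sequence of centres. So there are at most $L=(2n+1)(2n)^{t^3}$ parcels.

**Proposition 4.** *Let $a>t^4$. If $X\neq\emptyset$, all degrees in $(X,Y)$ are below $a$, and $e(X,Y)\ge a|X|/t$, then there is a parcel.*

*Proof.* Write $e=e(X,Y)$, so that $e\ge t^3|X|$. Suppose first that every ball has fewer than $t|X|$ arcs. Among the components with an arc, take the one with the most arcs per node of $X$. Its part in $Y$ is a ball, and it is a parcel.

Otherwise take a ball $P$ of least radius with $e(P)\ge t|X|$. The radius is positive. If $e(P)\le e/t$ we are done. If not, write $P$ as the union of fewer than $a$ balls of the previous radius, centred at the neighbours of its centre. Each has fewer than $t|X|$ arcs. By averaging, some $t^3$ or fewer of them cover at least $(t^3/a)(e/t)\ge t|X|$ arcs. A minimal subfamily covering $t|X|$ arcs covers fewer than $2t|X|\le e/t$. Its union is a parcel. ∎

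The following procedure is started with Thin$(V,V)$.

```
procedure Thin(X,Y)
  for both orders of (X,Y), and each power of two a with 2 ≤ a ≤ 2n
    X' := nodes of X of degree in [a/2, a)      (degrees in (X,Y))
    Y' := nodes of Y of degree below a
    if X' is empty then do nothing
    else if a ≤ t^4 then output (X',Y')
    else
      W := Y'; give each node of W a counter equal to 0
      while e(X',W) ≥ a|X'|/t
        for each parcel P of (X',W)
          Thin(X'_P, P); add 1 to the counter of each node of P
        remove from W the nodes whose counter is at least L
```

By Proposition 4 every round of the loop increases a counter, so there are at most $nL$ rounds. Counters stay below $2L$. Each recursive call divides the number of arcs by at least $t$, so the depth is at most $2(\log n)^{1/3}$. The procedure therefore takes time $2^{O(t^3\log^2n)}$ and polynomial space. We call its outputs *thin blocks*. They have degree at most $t^4$.

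**Proposition 5.** *Let $G$ have at least $tn$ edges, and colour at least half of them blue. Some thin block $(X,Y)$ has at least $\sqrt t\,(|X|+|Y|)$ blue arcs.*

*Proof.* Give a block the weight $\omega=e(X,Y)+t|X|+t|Y|$. Its *ratio* is its number of blue arcs divided by $\omega$. The ratio of $(V,V)$ is at least $1/4$.

Consider a call on a block of weight $\omega$ and ratio $\rho\ge t^{-1/2}$. Every arc lies in one of at most $4\log n$ blocks $(X',Y')$, as one sees by looking at its end of larger degree. One of these blocks has $b\ge\rho\omega/(4\log n)$ blue arcs. If it is output, its ratio is at least $\rho/(4\log n)$.

Otherwise, when its loop ends, fewer than $a|X'|/t\le2\omega/t\le b/2$ arcs remain. Each removed node lay in at least $L$ parcels, so the recursive calls receive at least $Lb/2$ blue arcs in total. Their total weight is at most
$$\sum_P\big(2e(P)+t|P|\big)\le4L\omega .$$
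One of them thus has ratio at least $\rho/(32\log n)$.

Over the whole depth the ratio falls by a factor $(\log n)^{O((\log n)^{1/3})}=t^{o(1)}$. So it stays above $t^{-1/2}$ until we reach a thin block. ∎

**Definition 9 (signature).** The *signature* of an arc in a thin block is the canonical form of that block with the arc distinguished, sides and values being preserved. A signature occurring in $G$ is *unique* if all its occurrences lie over the same edge of $G$.

Two nested runs of Thin, with Proposition 1, find the least unique signature or show that there is none. This takes polynomial space and time $2^{O(t^8\log n)}=2^{o(k)}$.

## 4 Enumerating configurations

**Definition 10 (canonical removal).** Let $G$ have an edge.

1. If $G$ has a first active stage $j$, its *parent* is the base of $(G,j,\bot)$.
2. If $G$ is idle and has a unique signature, let $c(G)$ consist of the edge with the least one.
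3. If $G$ is idle and has none, let $c(G)$ consist of the edges that become the last edge under some lexicographically least relabelling of $G$.

In cases 2 and 3, $c(G)$ is a single orbit of $\mathrm{Aut}(G)$, and the parent is obtained by deleting one of its edges.

To invert case 1 we enumerate windows. Fix a configuration $R$, a stage $j$ of $R$ that is not active, and generators of $\Gamma=\mathrm{Aut}(R)$. A *state over $(R,j)$* is a pair $(G,w)$ such that $G\in\mathcal F$ and $(G,j,w)$ has base $R$. The group $\Gamma$ acts on the states. Isomorphic states lie in the same orbit, since an isomorphism between them preserves the base.

**Proposition 6.** *A canonical representative of the $\Gamma$-orbit of a state $(G,w)$, and the stabilizer of the state, can be computed in time $n^{2z(G)+O(1)}$ and polynomial space.*

*Proof.* Call a list *admissible* if it consists, in this order, of:

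- the vertices of $I_j$ fixed by $\Gamma$, in numerical order;
- the other vertices of $I_j$, in any order;
- the mark, if there is one;
- the unmarked heavy vertices, sorted by their rows on $I_j$ read in the order just chosen, with ties in any order.

As $\Gamma\le\mathrm{Aut}(R_j)$, there are at most $|Z_j|!\,|U_j|!\le n^{2z(G)}$ admissible lists. For each such list $\lambda$, find $\gamma_\lambda\in\Gamma$ taking it to its least image. The state $\gamma_\lambda(G,w)$ does not depend on the choice of $\gamma_\lambda$, because $\lambda$ contains the mark and all ends of window edges.

Each element of $\Gamma$ takes the admissible lists of a state to those of its image. Hence the least of the states $\gamma_\lambda(G,w)$ depends only on the orbit. If $\lambda_0$ attains it, the stabilizer is generated by the pointwise stabilizer of $\lambda_0$ and the elements $\gamma_\lambda^{-1}\gamma_{\lambda_0}$ for the lists $\lambda$ that attain it. ∎

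**Proposition 7.** *The canonical states over $(R,j)$ form a tree of depth $O(n^2)$ with root $(R,\bot)$. The children of a state can be found with $O(n^2)$ applications of Proposition 6.*

*Proof.* Define the predecessor of any other canonical state as follows, and then canonize it.

- If $w\ne\bot$, delete the last edge between $w$ and $I_j$. If there is no such edge, remove the mark.
- If $w=\bot$, mark the last heavy vertex. If there is none, delete the last edge inside $I_j$.

These moves preserve membership in $\mathcal F$, and they preserve the base by Proposition 2. They reach $(R,\bot)$ in $O(n^2)$ steps.

To find the children of a state, try every way of adding an edge, adding a mark or removing the mark. Canonize the results that are states over $(R,j)$, remove duplicates, and keep those with the right predecessor. Every child has an image under $\Gamma$ among the results tried, so none is missed. ∎

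## 5 Algorithms

Call Visit on one edgeless member of $\mathcal F_n$ for each multiset of types that has one. There are polynomially many, and their groups are products of symmetric groups.

```
procedure Visit(H, Aut(H))
  output H
  for each stage j of H that is not active
    for each canonical state (G,w) over (H,j)         (Proposition 7)
      if w = ⊥ and j is the first active stage of G
        Visit(G, Aut(G))
  for one e in each Aut(H)-orbit of new edges, with their values
    G := H + e
    if G is in F, G is idle, and e is in c(G)         (tested in this order)
      Visit(G, Aut(G))
```

In the first loop, $\mathrm{Aut}(G)$ is the stabilizer given by Proposition 6. In the second loop, if $G$ has a unique signature, $\mathrm{Aut}(G)$ is the stabilizer of the valued edge $e$ in $\mathrm{Aut}(H)$. Otherwise we obtain $c(G)$ and $\mathrm{Aut}(G)$ by running through all $n!$ permutations.

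**Proposition 8.** *Every isomorphism class of $\mathcal F_n$ is output exactly once.*

*Proof.* Use induction on the number of edges. The parent of $G$ is isomorphic to exactly one visited configuration $H$.

If $G$ has first active stage $j$, its copies with parent equal to $H$ form one orbit of unmarked states over $(H,j)$. Exactly one of them is canonical.

If $G$ is idle, some accepted $H+e$ is isomorphic to $G$. Suppose that $H+e$ and $H+e'$ are both accepted and isomorphic. Since $c(G)$ is a single orbit, some isomorphism takes $e$ to $e'$. It is an automorphism of $H$, so $e=e'$. ∎

### 5.1 Complexity

All recursions have polynomial depth and polynomial-size frames, so the space is polynomial. Each isomorphism class of configurations, or of triples $(G,j,w)$, is expanded once. It is examined only from classes at most two elementary moves away, hence polynomially often. Up to a polynomial factor, the total time is therefore the sum, over the isomorphism classes $G$ of $\mathcal F_n$, of
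$$n^{2z(G)}+[\,G\text{ idle}\,]\,2^{o(k)}+[\,G\text{ has no unique signature}\,]\,n! . \tag{1}$$

## 6 Counting configurations

Until Section 6.5 we assume only that $\mathcal F$ is monotone. The *share* of an isomorphism-closed set $\mathcal B\subseteq\mathcal F_n$ is $u(\mathcal B)/u(\mathcal F_n)$. A configuration is *large* if it has at least $nk^5$ edges. We bound the three terms of (1) in turn.

### 6.1 Deletions that can be undone

**Proposition 9.** *Suppose each $G\in\mathcal B$ has at least $\alpha$ choices, each deleting a set of edges among whose ends at most $v$ are moved by $\mathrm{Aut}(G)$. Suppose each labelled configuration results from at most $\beta$ pairs $(G,\text{choice})$. Then $\mathcal B$ has share at most $n^v\beta/\alpha$.*

*Proof.* The pointwise stabilizer of the ends has index at most $n^v$ in $\mathrm{Aut}(G)$, and it preserves the result $G'$. Summing over all choices gives
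$$\alpha\sum_{G\in\mathcal B}|\mathrm{Aut}(G)|\le n^v\beta\sum_{G'\in\mathcal F_n}|\mathrm{Aut}(G')| .$$
The two sums equal $n!\,u(\mathcal B)$ and $n!\,u(\mathcal F_n)$. ∎

A *system* is a set of equations $G(x,y)=G(x',y')$. If $G$ satisfies it, an edge is *tied* when it occurs in an equation with $\{x,y\}\ne\{x',y'\}$.

**Proposition 10.** *Fix a set of $\beta$ systems. Suppose each $G\in\mathcal B$ satisfies one of them, which ties at least $m$ edges, the tied edges having at most $v$ ends. Then $\mathcal B$ has share at most $n^v\beta2^{-m/2}$.*

*Proof.* The equations group the unordered pairs into connected classes. The tied edges form whole classes, each of some size $c\ge2$, and within a class the value of one edge determines all the others. Delete any proper subset of each such class. There are $\prod(2^c-1)\ge2^{m/2}$ choices. The result and the system determine $G$ and the choice. Apply Proposition 9. ∎

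### 6.2 Number of ambiguous configurations

**Proposition 11.** *For each $z\ge1$, the configurations of ambiguity $z$ have share at most $2^{-kz/30}$.*

*Proof.* Suppose first that $|Z_j|=z$ for some $j$. A random element of $\mathrm{Aut}(R_j)$ moves each vertex of $Z_j$ with probability at least $1/2$. So there is an element $\pi$ whose set $Z$ of moved vertices in $C_j$ has between $z/2$ and $z$ members. Note that $\pi$ preserves $C_j$, and hence $Z$.

For $x\in Z$, the row of $\pi x$ is a rival of $x$. The two rows agree in every available column fixed by $\pi$, so they differ in at least $k$ available columns of $Z$. Thus the degrees of $x$ and $\pi x$ in $R_j[Z]$ add up to at least $k$, and $R_j[Z]$ has at least $k|Z|/4$ edges.

Take the equations $G(x,y)=G(\pi x,\pi y)$ for the pairs inside $Z$ that meet $N_j$. They tie all these edges, except at most $|Z|/2$ whose ends $\pi$ exchanges. At least $kz/10$ edges are tied. The system is given by $Z$, $Z\cap N_j$ and $\pi|_Z$, so there are at most $n^{3z}$ systems. Proposition 10 bounds the share by $n^{4z}2^{-kz/20}$.

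Now suppose that $|U_j|=z$. Keep one vertex from each class of $U_j$ with equal rows on $I_j$. Delete any set of edges between $I_j$ and the other vertices of $U_j$. There are at least $2^{kz/2}$ choices, and the ends moved by $\mathrm{Aut}(G)$ lie in $U_j\cup Z_j$. The set $I_j$ is unchanged. So $G$ is recovered from $j$ and the list of those other vertices with their representatives. Proposition 9 bounds the share by $n^{O(z)}2^{-kz/2}$. ∎

### 6.3 Number of idle configurations

Say that a set $A$ *$h$-identifies* a vertex if its row differs from the zero row, and from every other row, in at least $h$ columns of $A$. Let $A_j^h$ be the largest subset of $M_j$ that $h$-identifies all its members. It exists because such subsets are closed under union.

Put $r=2k^4$. The *level* of an edge is the least $j$ such that it meets $M_j$. Both its ends then lie in $V_j$. An edge of level $j$ is *good* if both ends lie in $C_{j+1}^r$ and, when both lie in $M_j$, both lie in $A_j^r$.

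**Proposition 12.** *The large configurations in which more than a quarter of the edges are not good have share at most $2^{-k}$.*

*Proof.* Start with $W=V$. For $j=\ell,\dots,1$, shrink $W$ to $C_j^r$ as in Proposition 3. When $x$ is removed, its row agrees with some rival in all available columns, with fewer than $r$ exceptions. If that rival is the row of a vertex $x'$, record $G(x,y)=G(x',y)$ for the non-exceptional available columns $y$.

Consider an edge of level $i$ with an end outside $C_{i+1}^r$. Its first removed end $x$ goes at a stage $j\ge i+1$. The edge meets $N_j$, so its other end is then a column available to $x$. Hence the edge is tied, or is one of at most $rn$ exceptions.

In the same way, shrinking each $M_j$ to $A_j^r$ gives a second system. It ties all but $rn$ of the edges that lie inside some $M_j$ and not inside $A_j^r$.

For the configurations in question, one of the two systems ties at least $nk^5/8-rn\ge nk^5/10$ edges. A system is given by the layers, the order and stages of the removals, the rivals and the exceptions. So there are $n^{O(rn)}$ systems. Apply Proposition 10 with $v=n$. ∎

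**Proposition 13.** *The large idle configurations have share at most $2^{-k/40}$.*

*Proof.* By Propositions 11 and 12 we may restrict attention to those with $z(G)=0$ and with at least three quarters of their edges good. We split them into polynomially many families according to the parameters named below, and show that each family has share at most $2^{-k}$.

In each case a choice is a sequence of $k$ oriented edges of one level $j$, with ends in $C_{j+1}$. These ends are fixed by $\mathrm{Aut}(G)$, so Proposition 9 applies with $v=0$. Let $G'$ be the result of the deletion, and let $S$ be the set of ends lying in $M_j$. We will always have $S\neq M_j$. So the first $j+1$ layers of $G'$ are
$$M_0,\ \dots,\ M_{j-1},\ M_j\setminus S,$$
and no deleted edge meets them.

**Case 1: $A_j^r\neq\emptyset$ for some $j$.** Let $B^h$ be the set of vertices of $V_{j+1}$ that $A_j^h$ $h$-identifies. For $h\ge k$, the set $A_j^h\cup B^h$ is $k$-separated at stage $j+1$, so it lies in $C_{j+1}$. Since $G$ is idle, $B^h$ contains no edge.

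The sets $B^h$ shrink as $h$ grows, and their size can more than halve only $O(\log n)$ times. So there is $h$ with $k^4\le h\le r-2k$ and $|B^h|\le2|B^{h+2k}|$. Put $A=A_j^{h+2k}$ and $B=B^{h+2k}$. The set $A$ is nonempty, and each vertex of $A\cup B$ has at least $h$ neighbours in $A$. The parameters are $j$, $h$ and $|B|$.

We delete edges with tail in $A$ and head in $A\cup B$. Thus $S\subseteq A$ and $|S|\le2k<|A|$. Let $A'$ and $B'$ be the sets $A_j^h$ and $B^h$ computed in $G'$. The columns of $M_j\setminus S$ are unchanged, and discarding $S$ loses at most $2k$ columns. Hence
$$A\setminus S\subseteq A'\subseteq A_j^h,\qquad B\cup S\subseteq B'\subseteq B^h\cup S. \tag{2}$$

If $B=\emptyset$, then $B^h=\emptyset$ and so $B'=S$. Allow every sequence of oriented edges inside $A$. This gives $\alpha\ge h^{2k}$. Given $G'$, we know $S$, and it remains to specify the sequence and the deleted values. So $\beta\le(4sk^2)^k$, and $\beta/\alpha\le2^{-k}$.

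Suppose now that $B\ne\emptyset$. If $x\in A$ has at least two neighbours in $B$, allow all edges from $x$ to $B$. If it has exactly one, allow one edge from $x$ to a neighbour in $A$. The number of allowed oriented edges equals the number of edges between $A$ and $B$, which is at least $h|B|$. Each tail has at most $|B|$ of them. Choosing sequences with distinct tails gives
$$\alpha\ge\big((h-k)|B|\big)^k .$$
Every chosen tail keeps a neighbour in $B$.

We locate the tails by Buss's argument for vertex covers [6]. By (2), the set $S$ covers all edges of the graph $J=G'[B']$. So vertices outside $S$ have degree at most $2k$ in $J$. At most $2k$ vertices have a larger degree, and at most $4k^2$ edges have both degrees at most $2k$. Each tail is one of these vertices or an end of one of these edges.

Thus $G'$ leaves at most $10k^2$ possibilities for each tail. It leaves $|B'|\le2|B|+2k\le4k|B|$ for each head. Hence $\beta\le(40sk^3|B|)^k$, and $\beta/\alpha\le2^{-k}$ since $h\ge k^4$.

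**Case 2: every $A_j^r$ is empty.** A good edge of level $j$ then joins $M_j$ to $V_{j+1}$, and we orient it that way. The sets $Q_j=C_{j+1}\setminus C_j$ are disjoint.

Discard the good edges of level $j$ that have an end in $C_j$, and hence in $I_j$. Since $G$ is idle, the other end lies in $Q_j$ and has fewer than $k$ neighbours in $I_j$. So at most $kn$ edges are discarded over all levels. At least $nk^5/2$ remain, and those of level $j$ lie inside $Q_j$. For some $j$, therefore, $q=|Q_j|$ is positive and at least $k^5q/2$ edges of level $j$ remain. The parameters are $j$ and $q$.

Among these edges, allow those whose tail has more than $2k$ of them. This loses at most $2kq$ edges. Each tail has at most $q$, so there are more than $k$ tails. Sequences with distinct tails give $\alpha\ge(k^5q/3)^k$. Here $S$ is the set of the $k$ tails.

Let $C'$ be the core $C_{j+1}$ computed in $G'$. The entries compared are the same in $G'$ as in $G$. We claim that
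$$C_{j+1}^r\setminus S\subseteq C'\subseteq C_{j+1}. \tag{3}$$
For the first inclusion, a vertex outside $S$ gains no rival and loses at most $k$ columns. For the second, we check that $C'\cup C_{j+1}$ is $k$-separated at stage $j+1$ of $G$. A vertex $y\in C'\setminus C_{j+1}$ lies outside $S$ and loses no column on returning to $G$. It gains rivals only if $y\in M_j$, namely the rows of the vertices $x\in S$. But each such $x$ lies in $C_{j+1}$ and has the row of $y$ as a rival. So the two rows differ in at least $k$ columns of $C_{j+1}$. This proves (3).

Put $I'=C'\cap(V_{j+1}\cup S)$. By (3), each vertex of $S$ has at least $2k$ neighbours in $I'$ in $G'$. A vertex of $V_{j+1}$ has fewer than $k$ neighbours in $I_{j+1}$, because $G$ is idle, and so fewer than $2k$ in $I'$. Thus $G'$ determines $S$.

The heads lie in $C'\setminus C_j$. This set is determined by $G'$ and has at most $q$ elements. Hence $\beta\le(skq)^k$, and again $\beta/\alpha\le2^{-k}$. ∎

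### 6.4 Number of configurations without a unique signature

**Proposition 14.** *The large configurations with no unique signature have share at most $1/n!$.*

*Proof.* We first tie almost all arcs of any one thin block $(X,Y)$. Start with an empty set $D$ of nodes, and repeat the following while some arc has no end in $D$.

The signature of that arc is not unique. So an isomorphism $\varphi$ onto a thin block takes it to an arc over a different edge of $G$. Let $E$ be the set of nodes outside $D$ whose underlying object is changed by $\varphi$. It contains an end of the arc. Record $G(x,y)=G(\varphi x,\varphi y)$ for all $(x,y)\in X\times Y$ with no end in $D$ and at least one end in $E$. Then add $E$ to $D$.

Each arc is recorded when it is first covered. Its edge is then tied, unless $\varphi$ exchanges the two objects, which happens for at most one arc per node of $X$. The equations are determined by giving, for each node, the round in which it enters $D$ and its image in that round.

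Now choose blocks one after another by Proposition 5, taking as blue the edges not yet tied. Stop when half the edges are tied or when the chosen blocks have at least $n$ nodes in total. Each block ties at least $(\sqrt t-1)(|X|+|Y|)/2$ new edges. So in either event at least $(\sqrt t-1)n/2$ edges are tied.

The chosen blocks have fewer than $3n$ nodes in total, so the whole system is one of $n^{O(n)}$. Proposition 10 bounds the share by $n^{O(n)}2^{-(\sqrt t-1)n/4}\le1/n!$. ∎

### 6.5 Proof of Theorem 1

By Proposition 11, the first term of (1) has average at most $1+\sum_{z\ge1}n^{2z}2^{-kz/30}=O(1)$. By Propositions 13 and 14, large configurations contribute $O(u(\mathcal F_n))$ to the other two terms. There are only $n^{O(nk^5)}$ configurations that are not large. So for every polynomially recognizable monotone class the total time is at most
$$n^{O(1)}\big(u(\mathcal F_n)+2^{nk^6}\big). \tag{4}$$

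A member with $m$ edges gives $u(\mathcal F_n)\ge2^m/n!$. Since $k^6=2^{O((\log n)^{2/3})}$, in a non-sparse class both $u(\mathcal F_n)$ and $u(\mathcal F_{n-1})$ exceed $2^{nk^6}$ for large $n$. This proves (a).

For (b), take $\nu=1,\dots,n$ and, for each $\nu$, take $m=0,\dots,\binom\nu2$. Run the algorithm on the monotone family of members of $\mathcal F_\nu$ with at most $m$ edges, and output only those with exactly $m$ edges.

For $m\geq1$, the number of classes with $m$ edges is at most $s\nu^2$ times the number with $m-1$ edges, and the latter have already been output. So have the classes of $\mathcal F_{\nu-1}$, which pay for the second term of (4). Each run thus costs at most $n^{O(1)}$ times one more than the number of earlier outputs. There are polynomially many runs. Hence, for some polynomial $p=p(n)$, at every time $\tau$ before the end,
$$\text{the number of outputs so far is at least }\tau/p-1. \tag{5}$$

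Geometric amortization, due to Capelli and Strozecki [7], turns (5) into polynomial delay without storing outputs. We recall the argument. Run polynomially many copies of the computation. Copy $0$ is responsible for the outputs at times up to $4p$, and copy $i\ge1$ for those in $(2^{i+1}p,2^{i+2}p]$. In one round, advance each copy by $4p$ steps, from the highest index down. End the round as soon as a copy produces an output for which it is responsible, and print that output. Stop after a round that prints nothing.

Each round takes polynomial time. Copy $0$ finishes its interval by the last round. Suppose that all copies below $i$ finish theirs, and that the computation lasts beyond time $2^{i+1}p$. By (5) these copies print at least $2^i$ outputs. Each of those rounds advances copy $i$ by $4p$ steps, unless it has halted. So copy $i$ finishes its interval too, and every output is printed exactly once. ∎

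### 6.6 Applications

**Corollary 1.** *Let $\mathcal F$ be a class of graphs that satisfies the hypotheses of Theorem 1 and is closed under adding and removing isolated vertices. Its members with exactly $n$ vertices can be listed up to isomorphism with polynomial delay and polynomial space. This holds in particular for the graphs that contain no member of a fixed finite family as a subgraph, provided each member of the family contains a cycle.*

*Proof.* Output the edgeless graph first. In the computation leading to (5), suppress the graphs with isolated vertices and pad the others to $n$ vertices. Each suppressed graph differs from an earlier output only by isolated vertices, and each output accounts for at most $n$ of them. So (5) persists with a larger polynomial.

For the last claim we may remove isolated vertices from the forbidden graphs, which changes nothing for large $n$. The class contains all graphs of girth greater than some constant $g$. Such graphs exist with $n^{1+\varepsilon}$ edges for some $\varepsilon=\varepsilon(g)>0$ and all large $n$, by the deletion method of Erdős [8]. ∎

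Corollary 1 covers the triangle-free graphs, the graphs without 4-cycles, the graphs of girth at least any fixed $g$, and the bipartite graphs. Theorem 1 also covers acyclic configurations with typed objects and several relations. Constraints that are not monotone can be applied as filters, as they are on top of the structural sub-problem in [12] and in orderly generation [9, 17]. The cost is then polynomial per isomorphism class of the monotone relaxation.

## 7 Conclusion

When a search space of binary structures is monotone, non-sparse and recognizable in polynomial time, all its isomorphs can be pruned with polynomial delay and polynomial memory. No polynomial isomorphism test is needed, nor any description of the typical solution. Closure under deletion is enough to make the expensive structures rare.

Two cases are left open. For sparser classes the additive term of (4) can exceed the number of solutions, and we do not know how to remove it without an efficient isomorphism test for the class. For relations of higher arity, the recovery argument of Proposition 13 would have to locate several ends of each deleted tuple.
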